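# Size and Sample Complexity of Auto-Encoder-Based Model Reduction: A Threshold at Latent Dimension 2d+1

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-Encoders are a common tool for compressing the inputs in operator learning. When the inputs lie on a bi-Lipschitz image of a $d$-dimensional cube, $d$ latent variables suffice, and Liu, Dahal, Lai and Liao reach uniform reconstruction error $\varepsilon$ with ReLU networks of about $\varepsilon^{-d}$ parameters. We determine how far this can be improved. For every latent dimension $k$ from $d$ to $2d$ that is below the ambient dimension, their bound is optimal up to logarithms, even for graphs of Lipschitz functions. At $k=2d+1$ the optimal size falls to $\Theta(\log\varepsilon^{-1})$, and no training data are needed. More generally, if inputs may be perturbed by $\delta\ll\varepsilon$, the optimal size is $1+S$ up to logarithms, where $S=\varepsilon^{-d}(\delta/\varepsilon)^{(\lceil k/2\rceil-d)_+}$. The optimal number of samples is zero when $S$ is small and $\Theta(\varepsilon^{-d}\log S)$ when $S$ is large. Thus the classical embedding dimension $2d+1$ controls the cost of model reduction even when the data have trivial topology.

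## 1. Introduction

Discretized functions in scientific computing are long vectors, but they often depend on few parameters. Nonlinear model reduction exploits this by passing the data through an encoder and a decoder with a narrow layer in between. The width of this layer is the latent dimension.

Liu, Dahal, Lai and Liao [1] analyze this approach for operator learning under the name AENet. They assume that the inputs have a global bi-Lipschitz chart of dimension $d$. Their Theorem 1(i) gives an Auto-Encoder with $d$ latent variables, uniform error $\varepsilon$, depth $O(\log\varepsilon^{-1})$, polynomially bounded weights and $O(\varepsilon^{-d}\log\varepsilon^{-1})$ nonzero parameters. Their Remarks 1 and 2 consider test inputs perturbed by interpolation from another grid. The constructions for smooth manifolds in [2, 3] also have size polynomial in $1/\varepsilon$.

Lower bounds for approximating a prescribed Lipschitz function [4] do not show that this size is necessary. An Auto-Encoder may choose its own latent variables. Its target is the identity map on every manifold, so one small network might serve a great many manifolds at once.

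A second line of work asks which latent dimensions are feasible, regardless of cost. Franco, Manzoni and Zunino [5] show that $2d+1$ variables suffice for every compact set of dimension $d$, and that $d$ suffice under a global chart; see also [6, §3.4.2]. Kvalheim and Sontag [7] bound the uniform error from below on closed manifolds at latent dimension $d$, and show that the obstruction disappears after removing a set of small measure. Such obstructions come from the topology of the data. They give no reason to use more than $d$ variables in the setting of [1].

### Summary of our main results

We allow any latent dimension $k$ with $d\le k<D$, where $D$ is the ambient dimension. We require error at most $\varepsilon$ at every data point, even after a perturbation of size $\delta$. The cost is governed by

$$
S=\varepsilon^{-d}\left(\frac{\delta}{\varepsilon}\right)^{\theta},\qquad \theta=\max\{\lceil k/2\rceil-d,\,0\},\qquad 0^0=1. \tag{1}
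$$

**An exponential gap.** For $\delta=0$, the optimal size is $\varepsilon^{-d}$ up to logarithms if $k\le 2d$, and $\Theta(\log\varepsilon^{-1})$ if $k\ge 2d+1$. The gap remains exponential with unrestricted depth and weights. The hard examples are Lipschitz graphs, which a coordinate projection encodes without loss.

**The price of robustness.** In general the optimal size is $1+S$ up to logarithms (Theorem 1). Each of the dimensions $2d+1,2d+3,\dots$ gains one factor $\delta/\varepsilon$, and the even dimensions gain none.

**Sharp sample complexity.** Among all learning methods, the optimal sample size is $0$ for small $S$ and $\Theta(\varepsilon^{-d}\log S)$ for large $S$ (Theorem 2).

To our knowledge, these are the first matching bounds on either resource as a function of the latent dimension.

The lower bounds apply a van Kampen–Flores obstruction to a *union of candidate manifolds*, each of which is topologically trivial. We obtain the obstruction by the constraint method of Gromov and of Blagojević, Frick and Ziegler [8]. The upper bounds use the latent vector as an error-correcting code. They borrow shifted grids from Kolmogorov and Ostrand [9], bit extraction and Cantor codes from [10], and the removal of transition regions by a median from [11].

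### Organization

Section 2 collects notation and classical tools. Section 3 formulates the problem and describes our Auto-Encoder. The main results are stated in Section 4, proved in Section 5 and discussed in Section 6. The lemmas are proved in the Appendix.

## 2. Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the $\ell^\infty$ norm and use it for all distances and Lipschitz constants. The closed ball is $B(v,r)$, the all-ones vector is $\mathbf 1$, and $\mathrm{CL}_{[a,b]}$ clips each coordinate to $[a,b]$. A set is $s$-separated if distinct points are at distance at least $s$. A maximal $s$-separated subset is an $s$-net.

A ReLU network alternates affine maps with the ReLU. As in [1], its *depth* $L$ is the number of affine maps, its *size* $K$ is the number of nonzero weights and biases, and $\kappa\ge1$ bounds their absolute values. For a pair of networks, we add the depths and the sizes. Clipping and the median of a fixed number of inputs have networks of constant size. The minimum or maximum of $N$ numbers has a network of size $O(N)$ and depth $O(\log 2N)$ with bounded weights.

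Constants $c,C>0$ depend only on the parameters $d,k,D,\lambda$ of Setting 1 and may change from line to line.

### 2.2 Three classical results

**Topological Radon theorem** [12]. Every continuous map from an $(N+1)$-dimensional simplex to $\mathbb R^N$ takes the same value at two points lying in disjoint faces.

**Local lemma** [13]. Consider finitely many events, each determined by a subset of a family of independent random variables. Suppose each has probability at most $p$ and shares variables with at most $\nu$ of the events, itself included. If $ep\nu\le1$, then with positive probability none occurs.

**Sign patterns** [14, Theorem 6.2.1]. A list of $N\ge 2$ real polynomials of degree at most $\Delta\ge1$ in $K$ variables realizes at most $(\Delta N)^{O(K)}$ sign vectors in $\{-,0,+\}^N$.

## 3. Nonlinear model reduction with k latent variables

### 3.1 Problem formulation

**Setting 1.** Let $1\le d\le k<D$ and $\lambda\ge1$. Let $\mathcal G$ be the set of maps $g:[-1,1]^d\to[-1,1]^D$ with

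$$\lambda^{-1}|z-z'|\le|g(z)-g(z')|\le\lambda|z-z'|.$$

Write $\mathcal M_g$ for the image of $g$, and $\gamma_g$ for the image of the uniform distribution. Put $q=d+\theta=\max\{d,\lceil k/2\rceil\}$.

The excluded values of $k$ are simple. For $k\ge D$ the identity works. For $k<d$ the Borsuk–Ulam theorem rules out small uniform error.

**Definition 1.** An *Auto-Encoder* is a pair of continuous maps $E:\mathbb R^D\to\mathbb R^k$ and $F:\mathbb R^k\to\mathbb R^D$. It is *$(\varepsilon,\delta)$-accurate* on a set $\mathcal M$ if

$$|F(E(w))-u|\le\varepsilon\qquad\text{whenever } u\in\mathcal M\text{ and }|w-u|\le\delta .$$

**Remark 1.** Setting 1 describes the discretized input sets of [1]. By [1, Lemma 1], each such set is a rescaled $\mathcal M_g$ for some $\lambda$. Conversely, take a smooth $\beta$ supported in $(-\frac12,\frac12)$ with $\beta(0)=\int\beta^2=1$, and put $U_w(x)=\sum_{i=1}^D w_i\beta(Dx-i+\frac12)$ on $[0,1]$. Midpoint sampling sends $U_w$ to $w$ and preserves the $L^2$ norm. Hence the inputs $\{U_w:w\in\mathcal M_g\}$ satisfy Assumptions 1 and 2 of [1]. The guarantee in [1, Theorem 1(i)] is the case $\delta=0$, and a positive $\delta$ can absorb an interpolation error.

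**Lemma 1.** Let $g\in\mathcal G$ and $\nu=(13\lambda^2)^d$.

(a) An $s$-separated subset of $\mathcal M_g$ has at most $(1+2\lambda/s)^d$ points. For $r\ge s$, at most $\nu(r/s)^d$ of them lie in any ball of radius $6r$.

(b) For $v\in\mathcal M_g$ and $s\le1$, we have $\gamma_g(B(v,s))\ge(s/2\lambda)^d$.

(c) The map $g^{-1}$ has a $\lambda$-Lipschitz extension $f:\mathbb R^D\to[-1,1]^d$.

### 3.2 A voting Auto-Encoder

Fix a mesh size $h=2^{-b}$ with $b\ge1$ an integer, and let $0<\tau\le h$. Call a vector *$\tau$-clear* if each coordinate has distance at least $\tau$ from $h\mathbb Z$. One latent variable can record the grid cell of a clear vector.

**Lemma 2.** There are ReLU networks $\mathrm{enc}:\mathbb R^D\to[0,1]$ and $\mathrm{dec}:\mathbb R\to[-4,4]^D$ such that

$$\mathrm{dec}(\mathrm{enc}(y))=h\lfloor y/h\rfloor\quad\text{for every $\tau$-clear } y\in[-4,4)^D.$$

If $\tau\ge h^{d+2}$, their size and depth are at most $Cb$, and their weights are at most $C/h$.

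Suppose $\theta\ge1$, and put $m=2q-1\le k$. Given continuous shifts $s_1,\dots,s_m:\mathbb R^D\to[0,\bar s]$ with $\bar s\le1$, define

$$
E(w)=\big(\mathrm{enc}(w+s_j(w)\mathbf 1)\big)_{j\le m},\qquad F(z)=\operatorname*{median}_{j\le m}\ \mathrm{dec}(z_j). \tag{2}
$$

The median is taken coordinatewise. If $k$ is even, the last latent variable is zero.

If $q$ of $2q-1$ numbers lie in an interval, so does their median. Therefore, for $w\in[-2,2]^D$,

$$
|F(E(w))-w|\le\max\{h,\bar s\}\quad\text{unless at least $q$ of the vectors } w+s_j(w)\mathbf 1\text{ are not $\tau$-clear}. \tag{3}
$$

For generic constant shifts, the exceptional points lie near a set of codimension $q>d$, which a $d$-dimensional manifold usually misses. The next lemma quantifies this.

**Lemma 3.** Let the shifts in (2) be independent constants, uniform on $[0,h]$. If $\varrho\ge\tau$ and $B(v,\varrho)\subset[-2,2]^D$, then

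$$\mathbb P\Big(\sup_{w\in B(v,\varrho)}|F(E(w))-w|>h\Big)\le2^m(4D\varrho/h)^q.$$

## 4. Main results on network size and sample complexity

From now on, $0<\varepsilon\le c_0$ and $0\le\delta\le c_0\varepsilon$, where $c_0>0$ is a sufficiently small constant. The quantity $S$ is given by (1).

### 4.1 Network size

**Theorem 1.** Consider Setting 1.

(i) Every $\mathcal M_g$ has an $(\varepsilon,\delta)$-accurate ReLU Auto-Encoder with

$$K\le C(S+\log\varepsilon^{-1}),\qquad L\le C\log\varepsilon^{-1},\qquad\kappa\le C\varepsilon^{-1}.$$

Here $C$ is polynomial in $D$.

(ii) Suppose every $\mathcal M_g$ has an $(\varepsilon,\delta)$-accurate ReLU Auto-Encoder with size, depth and weights bounded by $K$, $L$ and $\kappa$. Then

$$
KL\log(K\kappa/\varepsilon)\ge cS\qquad\text{and}\qquad K\ge c\big(\sqrt S+\log\varepsilon^{-1}\big). \tag{4}
$$

The second inequality also holds with unrestricted depth and weights.

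**Corollary 1.** As in [1], restrict the networks to $L\le C_*\log\varepsilon^{-1}$ and $\kappa\le\varepsilon^{-C_*}$, with $C_*$ a sufficiently large constant. The least size $K^*$ that suffices for all $g\in\mathcal G$ satisfies

$$c\left(\frac{S}{\log^2\varepsilon^{-1}}+\log\varepsilon^{-1}\right)\le K^*\le C\left(S+\log\varepsilon^{-1}\right),$$

where $c$ also depends on $C_*$. In particular, for $\delta=0$,

$$
\frac{c\,\varepsilon^{-d}}{\log^{2}\varepsilon^{-1}}\le K^*\le C\varepsilon^{-d}\ \text{ if }k\le2d,\qquad K^*=\Theta(\log\varepsilon^{-1})\ \text{ if }k\ge2d+1 .
$$

**Remark 2.** The same bounds apply to AENet for a known linear operator. Consider $u_t=-u_x$ with periodic boundary conditions, at a time in $D^{-1}\mathbb Z$. On the functions of Remark 1, the solution operator is a cyclic permutation $\Phi$ of the grid values. A network $\Gamma\circ E$ approximates $\Phi$ exactly when $(E,\Phi^{-1}\circ\Gamma)$ is an accurate Auto-Encoder, and the two have equal size. So [1, Corollary 1] is optimal up to logarithms for this single operator, although $\Phi$ has only $D$ nonzero entries.

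The smallest networks must use their latent variables to high precision.

**Proposition 1.** Suppose every $\mathcal M_g$ has an $(\varepsilon,0)$-accurate Auto-Encoder whose encoder takes values in $[-1,1]^k$, and whose decoder is a $\Lambda$-Lipschitz ReLU network with bounds $K,L,\kappa$, where $\Lambda\ge1$. With $H=KL\log(K\kappa/\varepsilon)$, we have

$$\Lambda^k\ge c\,\varepsilon^{-(D-d-k)}H^{-(D-d)/d}.$$

### 4.2 Sample complexity

A *learner* is a measurable, possibly randomized rule that turns $n$ independent samples from $\gamma_g$ into an Auto-Encoder. The output need not be a network. Let $n^*$ be the least $n\ge0$ for which some learner, for every $g\in\mathcal G$, is $(\varepsilon,\delta)$-accurate on $\mathcal M_g$ with probability at least $1/2$.

**Theorem 2.** Consider Setting 1.

(i) If $S\le c$, then $n^*=0$. A random ReLU Auto-Encoder of size $O(\log\varepsilon^{-1})$ suffices.

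(ii) If $S\ge C$, then $c\,\varepsilon^{-d}\log S\le n^*\le C\varepsilon^{-d}\log S$.

For $\delta=0$, this gives $n^*=\Theta(\varepsilon^{-d}\log\varepsilon^{-1})$ when $k\le2d$, and $n^*=0$ when $k\ge2d+1$.

## 5. Proof of main results

### 5.1 Proof of Theorem 1(i)

**The case $\theta=0$.** If $\varphi$ is real-valued and $\lambda$-Lipschitz, and $V$ is a finite subset of its domain, then

$$\varphi(x)\le\min_{v\in V}\big(\varphi(v)+\lambda|x-v|\big)\le\varphi(x)+2\lambda\,\mathrm{dist}(x,V).$$

The middle expression is a network of size $O(\#V)$ and depth $O(\log 2\#V)$ with bounded weights.

Put $s=\varepsilon/(8\lambda^2)$. Apply this formula to the coordinates of the map $f$ of Lemma 1, using an $s$-net of $\mathcal M_g$, and clip to $[-1,1]^d$ to obtain $E$. Apply it to $g$, using an $s$-net of the cube, to obtain $F$. Both nets can be taken with $O(\varepsilon^{-d})$ points, and the other $k-d$ latent variables are unused. If $u\in\mathcal M_g$ and $|w-u|\le\delta$, then

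$$|F(E(w))-u|\le2\lambda s+\lambda|E(w)-f(u)|\le4\lambda^2s+3\lambda^2\delta\le\varepsilon .$$

**The case $\theta\ge1$.** We use (2) with shifts that vary slowly along the manifold. Replacing $\delta$ by $\max\{\delta,\varepsilon^{d+1}\}$ raises $S$ to at most $\max\{S,1\}$, so assume $\delta\ge\varepsilon^{d+1}$. Choose a dyadic $h\in(\varepsilon/4\nu,\varepsilon/2\nu]$ and set $\tau=\delta$.

Let $r\ge h$ be fixed below, and let $A$ be a maximal $r$-separated subset of $\mathcal M_g$. With independent $\xi_{j,a}$ uniform on $[0,1]$, define

$$\chi_a(w)=\mathrm{CL}_{[0,1]}\big(2-|w-a|/r\big),\qquad s_j(w)=h\sum_{a\in A}\xi_{j,a}\chi_a(w).$$

By Lemma 1, at most $\nu$ of the $\chi_a$ are nonzero at any point. Thus $0\le s_j\le\nu h\le\varepsilon/2$, and $s_j$ is $2\nu$-Lipschitz. The map $y_j(w)=w+s_j(w)\mathbf 1$ is therefore $3\nu$-Lipschitz.

Let $V$ be a maximal $\delta$-separated subset of $\mathcal M_g$. Call $v\in V$ *bad* if at least $q$ of the vectors $y_j(v)$ are not $7\nu\delta$-clear. Some $\chi_a(v)$ equals $1$, so each coordinate of $y_j(v)$ is uniform modulo $h$. Different $j$ are independent. Hence

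$$\mathbb P(v\text{ is bad})\le2^m(14D\nu\delta/h)^q.$$

Let $\mathcal B_a$ be the event that $B(a,r)$ contains a bad point. Since $q=d+\theta$, Lemma 1 gives

$$\mathbb P(\mathcal B_a)\le\nu(r/\delta)^d\,2^m(14D\nu\delta/h)^q=C_1(r/h)^d(\delta/h)^\theta .$$

This event involves only the $\xi_{j,a'}$ with $|a'-a|\le3r$. So it shares variables only with the events $\mathcal B_{a''}$ with $|a''-a|\le6r$, of which there are at most $\nu$. Define $r$ by

$$3\nu C_1(r/h)^d(\delta/h)^\theta=1.$$

For small $c_0$ this gives $r\ge h$. By the local lemma, we can fix the $\xi_{j,a}$ so that no point is bad.

Now let $u\in\mathcal M_g$ and $|w-u|\le\delta$. Pick $v\in V$ with $|w-v|\le2\delta$. Whenever $y_j(v)$ is $7\nu\delta$-clear, $y_j(w)$ is $\delta$-clear. By (3), $|F(E(w))-u|\le\varepsilon/2+\delta\le\varepsilon$.

Finally, $\#A\le(1+2\lambda/r)^d\le C(1+S)$. The shifts have a network of size $O(\#A)$, constant depth and weights $O(1/h)$. Lemma 2 bounds the remaining parts. All constants used are polynomial in $D$. ∎

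### 5.2 A family of hard manifolds

The lower bounds rest on the following form of the van Kampen–Flores obstruction. For $d=1$ and $k=2$, it expresses the nonplanarity of the complete graph on five vertices.

**Lemma 4.** There are $\rho>0$ and affine maps $\ell_1,\dots,\ell_I:\mathbb R^d\times\mathbb R^\theta\to\mathbb R^{k+1-d}$, depending only on $d$ and $k$, with the following property. Every continuous map $\mathbb R^{k+1}\to\mathbb R^k$ takes the same value at two points of

$$X=\big\{(y,\ell_i(y,t)):\ i\le I,\ |y|\le\tfrac12,\ t\in[0,1]^\theta\big\}$$

that are at distance at least $\rho$.

Assume $S>0$. Fix a smooth $\psi$ supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. Choose a constant $\eta\in(0,1]$ such that all maps $y\mapsto\eta\psi(y)\ell_i(y,t)$ with $t\in[0,1]^\theta$ are $1$-Lipschitz and bounded by $1$. Put $J=\lfloor\eta\rho/(8\varepsilon)\rfloor$, and divide $[-1,1]^d$ into $J^d$ equal cubes $Q$ with centers $x_Q$.

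Since $\eta/J\le C\varepsilon$, there is a set $T\subset[0,1]^\theta$ of at most $C(\varepsilon/\delta)^\theta$ points such that every $t$ has some $t'\in T$ with

$$
(\eta/J)\,|\ell_i(y,t)-\ell_i(y,t')|\le\delta\quad\text{for all }i,y. \tag{5}
$$

If $\theta=0$, then $T$ is a single point. We call the pairs $(i,t)\in\{1,\dots,I\}\times T$ *letters*. Their number $R$ satisfies $J^d/R\ge cS$.

A *word* $\omega$ assigns a letter $\omega_Q=(i,t)$ to every cube. For $|y|\le1$, define

$$g_\omega(x_Q+y/J)=\big(x_Q+y/J,\ (\eta/J)\psi(y)\ell_i(y,t),\ 0\big)\in\mathbb R^D.$$

This parametrizes the graph of a smooth $1$-Lipschitz map, so $g_\omega\in\mathcal G$. The image of $\{|y|\le\frac12\}$ is an affine patch $\Pi_{Q,\omega_Q}\subset\mathcal M_{g_\omega}$, which depends only on $Q$ and its letter. Say that an Auto-Encoder *accepts* a patch if it is $(2\varepsilon,\delta)$-accurate on it.

**Claim.** *Every Auto-Encoder rejects at least one of the $R$ patches of each cube.*

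To prove this, let $\iota_Q(y,v)=(x_Q+y/J,\eta v/J,0)$, and apply Lemma 4 to $E\circ\iota_Q$. We get two points of $\iota_Q(X)$ with the same code, at distance at least $\eta\rho/J\ge8\varepsilon$. One of them, $w$, satisfies $|F(E(w))-w|\ge4\varepsilon$. By (5), $w$ is within $\delta$ of a point $u$ in some patch of $Q$. Then $|F(E(w))-u|\ge4\varepsilon-\delta>2\varepsilon$, which proves the claim.

Consequently, for any fixed Auto-Encoder, the fraction of words whose patches are all accepted is at most

$$
(1-1/R)^{J^d}\le e^{-cS}. \tag{6}
$$

### 5.3 Proof of Theorem 1(ii) and Corollary 1

We compare (6) with two counts of small networks. The second uses the sign-pattern method of Goldberg and Jerrum [15].

**Lemma 5.** (a) There is a list of at most $\exp(CKL\log(K\kappa/\varepsilon))$ Auto-Encoders with the following property. For every ReLU Auto-Encoder with bounds $K,L,\kappa$, the map $F\circ E$ is within $\varepsilon$ of a listed one on $[-2,2]^D$. The same holds for decoders alone on $[-1,1]^k$.

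(b) Fix $M$ patches. As $(E,F)$ ranges over ReLU Auto-Encoders of size at most $K$ with $F\circ E$ nonconstant, at most $\exp(CK(K+\log M))$ different sets of accepted patches occur.

**Bounded depth and weights.** We may assume $S>0$. For each word $\omega$, some Auto-Encoder in the list of Lemma 5(a) is $(2\varepsilon,\delta)$-accurate on $\mathcal M_{g_\omega}$. By (6), the list has at least $e^{cS}$ members. This is the first inequality in (4).

**The logarithmic term.** Take

$$g(x)=\Big(x,\ \frac{x_1^{d+1}}{k+1},\dots,\frac{x_1^{k+1}}{k+1},\ 0\Big),$$

which belongs to $\mathcal G$. Let $p(t)$ consist of the first $k+1$ coordinates of $g(t,t^2,\dots,t^d)$.

A decoder of size at most $K$ has at most $K$ hidden neurons that are not identically zero, hence at most $2^K$ activation patterns. Its range, projected to the first $k+1$ coordinates, therefore lies in $2^K$ hyperplanes. Put $N=(k+1)2^K$. Among the points $p(i/N)$ with $0\le i\le N$, some $k+2$ lie within $\varepsilon$ of one hyperplane $\{a\cdot x=a_0\}$, where $\|a\|_1=1$.

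The polynomial $a\cdot p(t)-a_0$ has degree at most $k+1$ and a coefficient of modulus at least $(k+1)^{-2}$. Its modulus is at most $\varepsilon$ at $k+2$ points that are $1/N$-separated. Lagrange interpolation gives $1\le C\varepsilon N^{k+1}$. Hence $K\ge c\log\varepsilon^{-1}$.

**Unrestricted depth and weights.** We may now assume $S\ge1$. There are $M=J^dR\le C\varepsilon^{-2d}$ patches, and an accurate Auto-Encoder is nonconstant. Lemma 5(b) and (6) give $K(K+\log M)\ge cS$. The previous step shows $\log M\le CK$, so $K\ge c\sqrt S$. This proves (4).

For Corollary 1, note that either $K^*\ge\varepsilon^{-d}\ge S$, or $L\log(K^*\kappa/\varepsilon)=O(\log^2\varepsilon^{-1})$. In both cases the bounds follow from Theorem 1. ∎

**Remark 3.** Smoothness does not remove the obstruction. For an integer $s\ge1$, replace the amplitude $\eta/J$ by $\eta/J^s$ and take $J=\lfloor(\eta\rho/8\varepsilon)^{1/s}\rfloor$. The graphs are then uniformly bounded in $C^s$. The same proof gives the first inequality in (4), with $\varepsilon^{-d/s}$ in place of $\varepsilon^{-d}$ in (1).

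### 5.4 Proof of Theorem 2

When $\theta\ge1$, let $(E_0,F_0)$ be the random Auto-Encoder of Lemma 3, with a dyadic $h\in(\varepsilon/4,\varepsilon/2]$ and $\tau=\varepsilon^{d+2}$. Say that it *fails* on a set if $|F_0(E_0(w))-w|>h$ somewhere on that set.

**Part (i).** The condition $S\le c$ forces $\theta\ge1$. Put $\delta'=\max\{\delta,\tau\}$. The $\delta$-neighborhood of $\mathcal M_g$ is covered by $C(\delta')^{-d}$ balls of radius $2\delta'$ centered on $\mathcal M_g$. By Lemma 3, the probability of failure on this neighborhood is at most

$$C(\delta')^{-d}(\delta'/\varepsilon)^q\le C(S+\varepsilon)\le1/2.$$

Without failure, the error is at most $h+\delta\le\varepsilon$. Lemma 2 gives the size.

**Lower bound in (ii).** Draw a uniformly random word $\omega$. The samples are $g_\omega(z_1),\dots,g_\omega(z_n)$, with the $z_i$ independent and uniform. Let $N=J^d\ge2$, and let $Z$ count the cubes containing no $z_i$.

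Condition on the $z_i$, on the letters of the occupied cubes, and on the learner's randomness. The output is then fixed, while the other $Z$ letters remain independent and uniform. By the Claim, the probability of success is at most $\mathbb E(1-1/R)^Z$.

We have $\mu:=\mathbb EZ=N(1-1/N)^n\ge Ne^{-2n/N}$. Also $\operatorname{Var}Z\le\mu$, because $(1-2/N)^n\le(1-1/N)^{2n}$. By Chebyshev's inequality,

$$\mathbb E(1-1/R)^Z\le4/\mu+e^{-\mu/(2R)},$$

which is less than $1/2$ if $\mu\ge16R$. So a successful learner has

$$n\ge\frac N2\log\frac N{16R}\ge c\,\varepsilon^{-d}\log S,$$

where we used $N/R\ge cS$ and $S\ge C$.

**Upper bound in (ii).** If $\theta=0$, we may increase $\delta$ to $c_0\varepsilon$ without changing $S$. If $\theta\ge1$, then $S\ge1$ implies $\delta\ge\varepsilon^{d+1}\ge\tau$.

Choose any $\hat g\in\mathcal G$ whose image contains the samples. This can be done measurably, since $\mathcal G$ is compact in the uniform norm and the constraint is closed. Let $\hat f$ be the extension of $\hat g^{-1}$ from Lemma 1. The map $\hat g\circ\hat f$ is $\lambda^2$-Lipschitz and fixes every sample.

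Let $V$ be a maximal $\delta$-separated subset of $\mathcal M_g$, and put $\zeta=\varepsilon/(8(1+\lambda^2))\ge2\delta$. Call $v\in V$ *seen* if a sample lies within $\zeta$ of it. By Lemma 1, the expected number of unseen points is at most $C\delta^{-d}e^{-cn\varepsilon^d}$. If $v$ is seen, then

$$
|\hat g(\hat f(w))-w|\le2\zeta(1+\lambda^2)=\varepsilon/4\qquad\text{for } w\in B(v,2\delta). \tag{7}
$$

If $\theta=0$, output $(\hat f,\hat g)$, padded with unused latent variables. By (7), it is accurate except with probability $CSe^{-cn\varepsilon^d}$.

If $\theta\ge1$, draw $(E_0,F_0)$ independently of the data and output $(E_0\circ P,F_0)$, where

$$P(w)=w+\mathrm{CL}_{[-\varepsilon/4,\,\varepsilon/4]}\big(\hat g(\hat f(w))-w\big).$$

The map $P$ moves points by at most $\varepsilon/4$ and is $(\lambda^2+2)$-Lipschitz. For seen $v$, (7) gives $P(B(v,2\delta))\subset\mathcal M_{\hat g}$. For unseen $v$, this image lies in $B(P(v),2(\lambda^2+2)\delta)$.

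Cover $\mathcal M_{\hat g}$ by $C\tau^{-d}$ balls of radius $\tau$, and apply Lemma 3 conditionally on the data. The probability that $(E_0,F_0)$ fails on $\bigcup_{v\in V}P(B(v,2\delta))$ is at most

$$C\tau^{-d}(\tau/\varepsilon)^q+C\delta^{-d}e^{-cn\varepsilon^d}(\delta/\varepsilon)^q\le C\varepsilon+CSe^{-cn\varepsilon^d}.$$

Without failure, the error is at most $h+\varepsilon/4+\delta\le\varepsilon$. In both cases, $n=\lceil C\varepsilon^{-d}\log S\rceil$ gives success probability at least $1/2$. ∎

### 5.5 Proof of Proposition 1

Take the list of decoders in Lemma 5(a). For each member that is within $\varepsilon$ of a $\Lambda$-Lipschitz decoder, select one such decoder. This gives at most $e^{C_2H}$ decoders, and every $\mathcal M_g$ lies in the $3\varepsilon$-neighborhood of the image of $[-1,1]^k$ under one of them. Each such neighborhood is covered by $C(\Lambda/\varepsilon)^k$ balls of radius $4\varepsilon$.

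Now take $J=\lceil(C_2H)^{1/d}\rceil$ and divide $[-1,1]^d$ into $J^d$ equal cubes. Consider the graph of the $1$-Lipschitz function that equals $(1-J|x-x_Q|)\xi_Q$ on $Q$, where the $\xi_Q$ are independent and uniform on $[-1/J,1/J]^{D-d}$. Each point $(x_Q,\xi_Q)$ lies in a given neighborhood with probability at most

$$p=C(\Lambda/\varepsilon)^k(4\varepsilon J)^{D-d}.$$

A union bound gives $e^{C_2H}p^{J^d}\ge1$. Hence $p\ge1/e$, which is the assertion. ∎

## 6. Conclusion and Discussion

The exponent in the Auto-Encoder bound of [1] cannot be lowered, even if the latent dimension is doubled. One further latent variable reduces the size to a logarithm. Below this threshold, no Auto-Encoder can accommodate every local shape of the manifold, so it has to store information about each region.

**Precision.** Each latent variable in (2) carries $O(D\log\varepsilon^{-1})$ digits, so the construction is not meant for floating-point use. Proposition 1 shows that polylogarithmic size forces an ill-conditioned decoder when $D>d+k$. The lower bounds of Theorems 1 and 2 hold even in exact arithmetic.

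**Mean squared error.** The threshold is specific to uniform error. The proof of Lemma 3 also applies with $m=q=1$ and $\varrho=\tau=h^3$. For any distribution on $[-1,1]^D$, it gives mean squared error $O(h^2)$ with one latent variable and size $O(\log h^{-1})$. This is the familiar space-filling effect, and it shows that a small mean squared loss does not certify that a manifold has been learned. We make no claim about the regression rate in [1, Theorem 2].

**Remaining gaps.** The two sides of Corollary 1 differ by at most a factor of order $\log^2\varepsilon^{-1}$. With unrestricted depth and weights, we leave open whether size close to $\sqrt S$ can be attained.

## References

[1] H. Liu, B. Dahal, R. Lai, W. Liao. Generalization error guaranteed auto-encoder-based nonlinear model reduction for operator learning. arXiv:2401.10490.

[2] S. Schonsheck, J. Chen, R. Lai. Chart auto-encoders for manifold structured data. arXiv:1912.10094.

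[3] H. Liu, A. Havrilla, R. Lai, W. Liao. Deep nonparametric estimation of intrinsic data structures by chart autoencoders: generalization error and robustness. arXiv:2303.09863.

[4] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[5] N. R. Franco, A. Manzoni, P. Zunino. A deep learning approach to reduced order modelling of parameter dependent partial differential equations. arXiv:2103.06183.

[6] C. Schwab, J. Westermann, J. Zech. Operator surrogates. arXiv:2610.18210.

[7] M. D. Kvalheim, E. D. Sontag. Why should autoencoders work? arXiv:2310.02250. Autoencoding dynamics: topological limitations and capabilities. arXiv:2511.04807.

[8] M. Gromov. Singularities, expanders and topology of maps, Part 2. *Geom. Funct. Anal.* 20, 2010. P. Blagojević, F. Frick, G. Ziegler. Tverberg plus constraints. *Bull. London Math. Soc.* 46, 2014.

[9] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957. P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71, 1965.

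[10] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998. H. Siegelmann, E. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50, 1995.

[11] J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53, 2021.

[12] E. Bajmóczy, I. Bárány. On a common generalization of Borsuk's and Radon's theorem. *Acta Math. Acad. Sci. Hungar.* 34, 1979.

[13] N. Alon, J. Spencer. *The Probabilistic Method*, Chapter 5. Wiley.

[14] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[15] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

## Appendix: Proofs of Lemmas

### A.1 Proof of Lemma 1

(a) The preimages under $g$ are $s/\lambda$-separated, and a cube of side $l$ contains at most $(1+l\lambda/s)^d$ such points. Use $l=2$ for the whole set and $l=12\lambda r$ for the points in a ball of radius $6r$.

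(b) The preimage of $B(v,s)$ contains a cube of side $s/\lambda$.

(c) Put $f_i(w)=\min_{z\in[-1,1]^d}\big(z_i+\lambda|w-g(z)|\big)$ and clip to $[-1,1]$. ∎

### A.2 Proof of Lemma 2

For each coordinate $y_i$, start from $x_0=(y_i+4)/8$ and compute

$$\beta_{t+1}=\mathrm{CL}_{[0,1]}\big(8(x_t-\tfrac12)/\tau\big),\qquad x_{t+1}=2x_t-\beta_{t+1},\qquad0\le t<b+3.$$

If $y\in[-4,4)^D$ is $\tau$-clear, then $x_0$ has distance at least $\tau/8$ from $2^{-b-3}\mathbb Z$. By induction, $x_t$ is the fractional part of $2^tx_0$ and $|x_t-\frac12|\ge\tau/8$. So the $\beta_t$ are the binary digits of $x_0$, and

$$
h\lfloor y_i/h\rfloor=-4+8\sum_{t=1}^{b+3}\beta_t2^{-t}. \tag{8}
$$

List the digits of all coordinates as $\sigma_1,\dots,\sigma_{D(b+3)}$, and set $\mathrm{enc}(y)=\sum_l2\sigma_l3^{-l}$.

The decoder starts from its input $z_0$ and computes

$$\sigma_{l+1}=\mathrm{CL}_{[0,1]}(3z_l-1),\qquad z_{l+1}=3z_l-2\sigma_{l+1}.$$

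On a valid code, $z_l\le\frac13$ if the next digit is $0$, and $z_l\ge\frac23$ if it is $1$. So the digits are recovered exactly, and (8) gives the output. The stated ranges hold on all inputs, since every digit is clipped to $[0,1]$.

Both networks accumulate their sums as they run, so they have width $O(D)$. If $\tau\ge h^{d+2}$, each multiplication by $8/\tau$ can be spread over $d+2$ layers with weights at most $8/h$. This gives the bounds, with constants polynomial in $D$. ∎

### A.3 Proof of Lemma 3

The vector $v+s_j\mathbf 1$ fails to be $2\varrho$-clear with probability at most $4D\varrho/h$, independently over $j$. If it is $2\varrho$-clear, then $w+s_j\mathbf 1$ is $\tau$-clear for all $w\in B(v,\varrho)$. Now use (3) and a union bound over sets of $q$ indices. ∎

### A.4 Proof of Lemma 4

Take $k+3$ points in $\mathbb R^{k+1}$: the vertices of a nondegenerate simplex and its barycenter. Let $\Delta$ be the standard simplex with $k+3$ vertices, and let $\pi:\Delta\to\mathbb R^{k+1}$ be the affine map sending its vertices to these points. Let $\Sigma$ be the union of the faces of $\Delta$ of dimension at most $\lceil k/2\rceil$.

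Since $\lceil k/2\rceil\le q\le k$, the set $\pi(\Sigma)$ lies in finitely many $q$-dimensional affine planes. Apply a generic linear map to the configuration, so that each plane is a graph over the first $q=d+\theta$ coordinates. Then shrink and translate it, so that $\pi(\Delta)\subset[0,\frac12]^{k+1}$. Write the first $q$ coordinates as $(y,t)$. Each plane now has the form $\{(y,\ell_i(y,t))\}$, and $\pi(\Sigma)\subset X$.

We next show that $\pi$ separates disjoint faces of $\Sigma$. Up to scaling, the $k+3$ points have exactly one affine dependence, and $k+2$ of its coefficients have the same sign. Suppose $\alpha$ and $\alpha'$ lie in disjoint faces of $\Sigma$ and $\pi(\alpha)=\pi(\alpha')$. Then $\alpha-\alpha'$ is a nonzero affine dependence with at most $\lceil k/2\rceil+1\le k+1$ coefficients of each sign, which is impossible. By compactness, $|\pi(\alpha)-\pi(\alpha')|\ge\rho>0$ for all such pairs.

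Given a continuous $E:\mathbb R^{k+1}\to\mathbb R^k$, apply the topological Radon theorem to

$$\alpha\mapsto\big(E(\pi(\alpha)),\ \mathrm{dist}(\alpha,\Sigma)\big)\in\mathbb R^{k+1}.$$

We obtain $\alpha$ and $\alpha'$ with disjoint supports and equal images. One support has at most $\lfloor(k+3)/2\rfloor=\lceil k/2\rceil+1$ vertices, so that point lies in $\Sigma$. Equality of the last coordinates puts the other point in $\Sigma$ as well. Then $\pi(\alpha)$ and $\pi(\alpha')$ are the required points. ∎

### A.5 Proof of Lemma 5

Repeatedly delete hidden neurons with no nonzero incoming weight or bias. This does not change the function, and it leaves at most $K$ hidden neurons.

(a) Every layer has width at most $p=K+D$. Put $B=(p+1)\kappa$, and round every parameter toward zero to a multiple of $\eta'=\varepsilon/(2LB^L)$. On inputs bounded by $2$, the values in layer $l$ of either network are at most $2B^l$. Their difference $e_l$ satisfies $e_l\le Be_{l-1}+2\eta'B^l$, so the outputs differ by at most $\varepsilon$. After padding the hidden layers to width $p$, the number of rounded networks is at most

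$$L^2\big(Lp(p+1)(2\kappa/\eta'+1)\big)^K\le\exp\big(CKL\log(K\kappa/\varepsilon)\big).$$

Rounding preserves the latent dimension. The same argument applies to a decoder alone.

(b) Since $F\circ E$ is nonconstant, every affine map has a nonzero weight, so the depth is at most $K$. There are at most $\exp(CK\log2K)$ choices of the layers and of the positions of the nonzero parameters. Fix one, and regard its at most $K$ parameters as variables.

Parametrize a patch affinely as $u(y)$ with $|y|\le\frac12$, and write the input as $u(y)+e$ with $|e|\le\delta$. Choose an activation pattern, an output coordinate $i$ and a sign. Consider the constraints on $y$ and $e$, the weak inequalities that enforce the pattern, and

$$\pm\big(F(E(u(y)+e))-u(y)\big)_i>2\varepsilon .$$

Together they form a system of at most $K+C$ linear inequalities in the $d+D$ unknowns $(y,e)$. Its coefficients are polynomials of degree at most $K$ in the parameters. The patch is rejected exactly when one of these at most $2D\cdot2^K$ systems is feasible.

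Homogenize each system with an extra variable constrained to be positive. By Motzkin's transposition theorem, the system is infeasible exactly when its rows have a nonnegative linear dependence that involves a strict row. Such a dependence can be chosen with minimal support. By Cramer's rule, its existence is therefore determined by the signs of the minors of the coefficient matrix.

Each matrix has at most $2^{K+C}$ minors, of degree at most $CK$ in the parameters. So the set of accepted patches is determined by the signs of at most $CM4^K$ polynomials. The sign-pattern bound gives at most $\exp(CK(K+\log M))$ possibilities, and summing over the architectures preserves this bound. ∎
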